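# Deep SimNets and Kernel Machines: Sample Complexity with Bounded MEX Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study SimNets in which a bounded similarity layer is followed by any number of MEX (log-mean-exp) layers. Widths and offsets are arbitrary, and the MEX parameters have either sign and magnitude at most $\Xi\ge1$. Three results are proved. (i) With linear similarity, or with $l_p$ similarity having $p\le2$ and one fixed weight vector, every such network is within $\epsilon$ of a kernel machine whose norm does not depend on depth, width or dimension. These networks can therefore be learned agnostically with $(2/\epsilon)^{O(\Xi^2)}$ examples and kernel evaluations. (ii) With linear similarity in high dimension, depth $L\ge2$, large $\Xi$ and $8\log\Xi/\Xi\le\epsilon\le1/64$, the sample complexity is $\exp\Theta(\Xi\min\{\sqrt L,1/\epsilon\})$. (iii) With learned similarity weights of bounded sum, and fixed $\Xi$ and small $\epsilon$, the sample complexity at unlimited depth is polylogarithmic in the dimension, whereas every kernel needs a norm polynomial in the dimension. We find the degree of this polynomial up to an additive term depending only on $\Xi$.

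## 1 Introduction

Deep networks are usually built much larger than their task requires, so it matters what limits their capacity when size does not. The SimNet architecture of Cohen and Shashua [6], developed further in [7], is a natural place to ask this. It replaces convolution by a similarity operator, and it replaces activation and pooling by a single operator, MEX, whose parameter moves between minimum, mean and maximum. Its authors asked for its sample complexity, and argued that in general it goes beyond kernel machines.

Three observations lead to our results. First, the connection to kernel machines in [6] needs all MEX parameters to be equal, in which case the MEX layers collapse into one. The best network in the experiments of [6] has unequal parameters, so it is not covered. It was left unclear whether unequal parameters and depth, or only learned similarity weights, take a SimNet away from kernel machines.

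Second, the general capacity bounds do not settle the matter. Bounds based on the parameter count grow with the network [13]. Norm-based bounds avoid the width. Golowich, Rakhlin and Shamir [11] obtain a $\sqrt L$ dependence on depth under row-wise $l_1$ constraints, and remove the depth under Schatten-norm constraints (see also [21]). These bounds concern entry-wise activations. A MEX unit can shift its weight among unboundedly many inputs as the data change, and peeling off layers one at a time costs $e^{O(\Xi L)}$.

Third, kernel methods have given distribution-free learning algorithms for a single sigmoid [18] and for multilayer networks [10, 20], but the cost of the latter grows rapidly with depth.

In this paper we show that, for a bounded similarity layer, a bound $\Xi$ on the MEX parameters controls the capacity at every size. With linear similarity, or fixed weights and $p\le2$, the whole network collapses approximately into one kernel machine. For fixed $\Xi$ this gives a polynomial-time improper learner for networks of unlimited depth, which also applies to softplus networks with a bounded product of layer norms. For linear similarity in high dimension, and accuracies down to order $\log\Xi/\Xi$, we determine the sample complexity up to a constant in the exponent. Learned weights behave differently: the sample complexity remains free of depth, but no dimension-free kernel representation exists.

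The following sections define the networks and state the results. Proofs are in the appendices. Throughout, $\Xi\ge1$, $0<\epsilon\le1/2$, logarithms are natural, and $C,c$ denote positive absolute constants that may change between occurrences.

## 2 The deep SimNet architecture

For a positive probability vector $\pi$, let

$$\mathrm{MEX}^\pi_\xi(v_1,\dots,v_n)=\frac1\xi\log\sum_i\pi_ie^{\xi v_i},$$

with the value $\sum_i\pi_iv_i$ at $\xi=0$. For $\xi\ne0$, the weights $\pi_i$ are another way of writing the offsets of [6].

A **$\Xi$-network** is a function $F:\mathbb R^n\to\mathbb R$ computed from its inputs and from constants by a finite acyclic circuit with the following gates:

- $\mathrm{MEX}^\pi_\xi$ with $|\xi|\le\Xi$, where each gate has its own $\pi$ and $\xi$;
- addition of a constant;
- negation.

Its **depth** is the largest number of MEX gates on a path. These gates realize average pooling, soft max and min pooling, the softplus activation, and linear layers whose rows have $l_1$ norm at most 1.

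A **SimNet** over a family $\mathcal S$ of similarities is a function

$$f(x)=F(s_1(x),\dots,s_n(x)),\qquad s_i\in\mathcal S,$$

with $n$ unrestricted.

The **sample complexity** $m(\epsilon)$ of a class is the least number of independent examples from which some algorithm, for every distribution of inputs and labels in $[-1,1]$, returns a predictor whose expected absolute loss is within $\epsilon$ of the best in the class. The expectation includes the draw of the sample, and the predictor need not belong to the class.

Two properties of MEX pass through any number of layers without loss (app. A). Around each input, a $\Xi$-network lies between two single MEX units, with parameters $-\Xi$ and $\Xi$. Also, it maps complex inputs in the strip $|\mathrm{Im}\,z|<\pi/(2\Xi)$ back into that strip. These properties take the place of exact collapsing.

## 3 Deep SimNets and kernel machines

Call $\mathcal S$ **Hilbertian** if there is a map $\psi$ from the input space into the unit ball of a Hilbert space such that each $s\in\mathcal S$ has the form $\langle w,\psi(x)\rangle$ with $\|w\|\le1$. The basic example is linear similarity, with inputs and templates in the Euclidean unit ball. This includes templates supported on patches.

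After scaling, $l_p$ similarity with $0<p\le2$ and a common fixed weight vector is another example. Take

$$s(x)=-\sum_{i=1}^d u_i|x_i-z_i|^p,\qquad x,z\in[0,1]^d,\quad u_i\ge0,\quad\sum_iu_i\le2.\tag{1}$$

By Schoenberg's theorem [16], $s(x)=-\|\Phi(x)-\Phi(z)\|^2$ for a map $\Phi$ into a Hilbert space with $\Phi(0)=0$. Up to a constant, $s(x)$ is the inner product of $(2\Phi(z),-1)$ and $(\Phi(x),\|\Phi(x)\|^2)$, whose norms are at most $3$ and $\sqrt6$. So $s/8$ is Hilbertian up to an offset, and the results below apply to $f/8$ with parameter bound $8\Xi$. The required inner products are computed from eqn. 1 by polarization.

### 3.1 Collapsing: similarity → MEX layers → output

Let $\mathcal H_\lambda$ be the reproducing kernel Hilbert space of the Exponential kernel

$$K_\lambda(x,x')=\exp\big(\lambda\langle\psi(x),\psi(x')\rangle\big).$$

**Theorem 1** (proof in app. B). *Let $f$ be a SimNet over a Hilbertian family, given by a $\Xi$-network $F$ of any depth and width. For each of the following choices, there is $h\in\mathcal H_\lambda$ with $\sup_x|f(x)-F(0)-h(x)|\le\epsilon$:*

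1. *$\lambda=\Xi/(2\epsilon)$ and $\|h\|\le2$;*
2. *$\lambda=C\Xi^2\log(2/\epsilon)$ and $\|h\|\le(2/\epsilon)^C$.*

*Consequently, the class of all such SimNets can be learned to accuracy $\epsilon$ from*

$$m=\min\big\{C\epsilon^{-2}e^{\Xi/\epsilon},\ (2/\epsilon)^{C\Xi^2}\big\}$$

*examples, using $O(m^2)$ kernel evaluations and arithmetic operations.*

For the first choice, $h$ is a Gaussian smoothing of $f$. For the second, we extrapolate several such smoothings to zero noise.

The theorem applies to ordinary networks with the softplus activation $\log(1+e^z)$ and arbitrary biases. Suppose that $\|x\|_2\le1$, that the rows of the first layer have Euclidean norm at most $M_1$, and that the rows of layer $j>1$ have $l_1$ norm at most $M_j$. Assume all $M_j\ge1$, and let $M=\prod_jM_j$. Dividing layer $j$ by $M_1\cdots M_j$ exhibits $f/M$ as a SimNet with $\Xi=M$. These networks are therefore improperly learnable, under every distribution, in time $d\,(2M/\epsilon)^{O(M^2)}$, whatever their depth and width.

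### 3.2 The effect of depth

Thm. 1 bounds what depth can contribute. The next theorem determines the contribution when the accuracy is not too fine.

**Theorem 2** (proof in app. C). *Let $\Xi\ge3$, $8\log\Xi/\Xi\le\epsilon\le1/64$ and $2\le L\le\infty$. For SimNets over a Hilbertian family, given by $\Xi$-networks of depth at most $L$,*

$$\log m(\epsilon)\le C\,\Xi\min\{\sqrt L,1/\epsilon\}.$$

*For linear similarity on the unit ball of $\mathbb R^d$ with $d\ge C\Xi/\epsilon$,*

$$\log m(\epsilon)\ge c\,\Xi\min\{\sqrt L,1/\epsilon\}.$$

In this range, the exponent grows as the square root of the depth and stops growing at depth about $1/\epsilon^2$. Beyond that depth, the kernel machine of thm. 1 uses at most a fixed power of the number of examples that any algorithm needs. Taking $\epsilon=8\log\Xi/\Xi$ also shows that the factor $\Xi^2$ in thm. 1 cannot be replaced by a smaller power of $\Xi$.

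## 4 Other SimNet settings – learned similarity weights

When each template has its own weights, the argument of sec. 3 no longer applies. We use instead a statement that assumes only that the similarities are bounded. Put

$$\rho=\tanh(\Xi/2).$$

**Theorem 3** (proof in app. D). *Let $F$ be a $\Xi$-network with $N\ge3$ inputs, of any depth and size. For every $k\ge1$ there is a polynomial $P$ of degree at most $k$, whose coefficients have absolute sum at most $(C\log N)^k$, such that for all $y\in[-1,1]^N$,*

$$\Big|F(y)-F(0)-P\big(\tanh\tfrac{\Xi y_1}2,\dots,\tanh\tfrac{\Xi y_N}2\big)\Big|\le\frac{4\rho^{k+1}}{1-\rho}.$$

The error bound comes from the invariant strip. The coefficient bound is the harder part, and it uses a random walk down the network.

Now fix $p>0$, and let $\mathcal S$ contain all similarities in eqn. 1, with both $z$ and $u$ free. Consider the SimNets over $\mathcal S$ given by $\Xi$-networks of unlimited depth. Let $B(\epsilon)$ be the infimum of all $B$ for which some kernel with $K(x,x)\le1$ approximates every such SimNet uniformly within $\epsilon$, up to an additive constant, by a function of norm at most $B$. For a sufficiently large absolute constant $C_0$, define

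$$k_\epsilon=\frac{\log(1/\epsilon)}{\log(1/\rho)}=\Theta\big(e^\Xi\log(1/\epsilon)\big),\qquad k^\pm=k_\epsilon\pm C_0\,\Xi e^\Xi.$$

**Theorem 4** (proof in app. E). *For this class:*

1. *$m(\epsilon)\le\big(C_p\log(2d/\epsilon)\big)^{Ck^+}$, where $C_p$ depends only on $p$.*
2. *If $k^-\ge2$ and $d\ge k_\epsilon$, then $m(\epsilon)\ge\epsilon\,2^{k^-/2}$.*
3. *If $k^-\ge2$, then as $d\to\infty$ with $p,\Xi,\epsilon$ fixed,*
$$d^{\,k^--o(1)}\le B(\epsilon)^2\le d^{\,k^++o(1)}.$$

We can now compare fixed and learned weights on the same domain and with the same total weight. Take $p\le2$, $\Xi$ large, $\epsilon\le e^{-C\Xi}$ and $d\ge k_\epsilon$. With fixed weights, the exponent of $1/\epsilon$ in the sample complexity is $O(\Xi^2)$. With learned weights it is of order $e^\Xi$, up to a factor $O_p(\log\log(2d/\epsilon))$.

## 5 Discussion

With bounded MEX parameters and a Hilbertian similarity layer, depth and unequal parameters leave a SimNet within $\epsilon$ of a dimension-free kernel machine. Learned similarity weights break this. They can be learned from polylogarithmically many examples in the dimension, yet they force a polynomial norm on every kernel. This supports the emphasis that [6] placed on the weights.

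Two quantitative gaps remain. For $\epsilon$ far below $1/\Xi$, we have not determined the best exponent of $1/\epsilon$ in thm. 1. In thm. 4, a doubly logarithmic factor separates the exponents of the upper and lower sample bounds. The results also do not cover further $l_p$ similarity layers placed after the MEX layers.

## A Centered trees

Unfold a $\Xi$-network $F$ into a tree, and push negations to the leaves using $-\mathrm{MEX}^\pi_\xi(v)=\mathrm{MEX}^\pi_{-\xi}(-v)$. Fix an input $y$, and let $V_v$ be the function computed at node $v$. The increments $Y_v=V_v(y+\Delta)-V_v(y)$ at a MEX node $v$ and its children $c$ satisfy

$$Y_v=\mathrm{MEX}^{\pi'}_{\xi}\big((Y_c)_c\big),\qquad \pi'_c=\pi_c\,e^{\xi(V_c(y)-V_v(y))},$$

and $\pi'$ is again a probability vector. Additive constants disappear, and each leaf carries $\pm\Delta_i$ or $0$.

**Definition 1.** The *tree centered at $y$* is the function $T(\delta)$ computed by this recursion, with an independent variable $\delta_\ell$ at each leaf $\ell$. Its *leaf law* $Q$ is the distribution of the leaf reached from the root with transition probabilities $\pi'$.

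Thus $T(0)=0$ and $Q=\nabla T(0)$. When a vector indexed by inputs is substituted into $T$, we mean the induced leaf values, so $F(y+\Delta)=F(y)+T(\Delta)$. Let $S=\{z\in\mathbb C:|\mathrm{Im}\,z|<\pi/(2\Xi)\}$.

**Lemma 1.** *Every centered tree has the following properties.*

*(a) $T$ is 1-Lipschitz for the sup norm, and for real $\delta$,*

$$-\tfrac1\Xi\log\mathbb E_Q e^{-\Xi\delta_\ell}\le T(\delta)\le\tfrac1\Xi\log\mathbb E_Qe^{\Xi\delta_\ell}.$$

*(b) $T$ extends holomorphically to a map from the product of copies of $S$ into $S$, and none of its partial derivatives vanishes there. For complex $\delta$ we have $|T(\delta)|\le2/\Xi$ if $\|\delta\|_\infty\le1/\Xi$, and $\|\nabla T(\delta)\|_1\le4$ if $\|\delta\|_\infty\le1/(2\Xi)$.*

*(c) Let $\delta$ be real with $\|\delta\|_\infty\le1/(4\Xi)$, and let $Q'=\nabla T(\delta)$ be the leaf law after recentering at $\delta$. Then $Q'(A)\le3\,Q(A)^{1/3}$ for every set $A$ of leaves.*

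The sector argument in (b) is familiar from positive-real functions [5] and from zero-free regions of partition functions [4]. The proof of (c) adapts the Harnack argument used for area distortion [1, 8].

*Proof.* (a) MEX is monotone in its arguments and commutes with adding a common constant, which gives the Lipschitz bound. It is also nondecreasing in $\xi$. Replacing every parameter by $\Xi$ therefore gives an upper bound, and the resulting tree collapses to the right-hand side. Replacing every parameter by $-\Xi$ gives the left-hand side.

(b) Suppose $\xi\ne0$ and all $v_c\in S$. The numbers $e^{\xi v_c}$ lie in the open sector $|\arg z|<|\xi|\pi/(2\Xi)$, which is convex. Their weighted mean lies there too, so its principal logarithm divided by $\xi$ lies in $S$. For $\xi=0$, use convexity of $S$. Each partial derivative of $T$ is a product of nonzero factors $\pi'_ce^{\xi v_c}/\sum_b\pi'_be^{\xi v_b}$.

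The map $z\mapsto\tanh(\Xi z/2)$ takes $S$ onto the unit disc. If $\|\delta\|_\infty\le1/\Xi$, apply the Schwarz lemma to $\zeta\mapsto\tanh(\Xi T(\zeta\delta)/2)$ on $|\zeta|<\pi/2$. This gives

$$|T(\delta)|\le\tfrac2\Xi\,\mathrm{artanh}(2/\pi)\le\tfrac2\Xi.$$

Cauchy's estimate with radius $1/(2\Xi)$, in each complex direction of sup norm 1, gives the gradient bound.

(c) Assume $A\ne\emptyset$ and let $q=Q'(\cdot\mid A)$. By (b), the function

$$H(\zeta)=\sum_{\ell\in A}q_\ell\log\frac{4q_\ell}{|\partial_\ell T(\zeta\delta)|}$$

is harmonic on $|\zeta|<2$. Jensen's inequality gives

$$H(\zeta)\ge\log\frac4{\sum_{\ell\in A}|\partial_\ell T(\zeta\delta)|}\ge0.$$

In particular $H(0)\ge\log(4/Q(A))$, while $H(1)=\log(4/Q'(A))$. Harnack's inequality $H(1)\ge H(0)/3$ yields $Q'(A)\le4^{2/3}Q(A)^{1/3}$. ∎

We also use three standard facts [17].

- Empirical risk minimization has expected excess absolute loss at most twice the Rademacher complexity. Uniform approximation within $\eta$ changes that complexity by at most $\eta$.
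- If $K(x,x)\le\kappa^2$, the kernel ball of radius $B$ has Rademacher complexity at most $B\kappa/\sqrt m$. Stochastic subgradient descent learns it with excess loss $O(B\kappa/\sqrt m)$, using $O(m^2)$ kernel evaluations.
- The convex hull of $M$ functions bounded by 1 has Rademacher complexity at most $\sqrt{2\log M/m}$.

After absorbing offsets into $F$, its inputs always lie in $[-1,1]$, so $|f-F(0)|\le1$. Since labels lie in $[-1,1]$, shifting $f$ until $|F(0)|\le2$ does not increase its loss. The constant $F(0)$ then adds at most $2/\sqrt m$ to the Rademacher complexity and 2 to the norm in $\mathcal H_\lambda$. In the upper bounds we therefore assume $F(0)=0$.

## B Proof of theorem 1

Write $y_i=\langle w_i,\psi(x)\rangle$. Let $Z(\cdot)$ be the centered Gaussian process on the Hilbert space with $\mathbb E\,Z(w)Z(w')=\langle w,w'\rangle$, and write $Z=(Z(w_i))_i$. Each coordinate has variance at most 1. For $t>0$ put

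$$f_t(x)=\mathbb E\,F(y+tZ).$$

Let $T$ be the tree centered at $y$. Its leaf law does not depend on $Z$, so lemma 1(a) and Jensen's inequality give

$$|f_t(x)-f(x)|=|\mathbb E\,T(tZ)|\le\Xi t^2/2.\tag{2}$$

Next we use the Gaussian representation of the Exponential kernel (cf. [3]). Define

$$e_t(x)=\exp\Big(\frac{Z(\psi(x))}t-\frac{\|\psi(x)\|^2}{2t^2}\Big).$$

Then $\mathbb E\,e_t(x)e_t(x')=K_{1/t^2}(x,x')$. Reweighting by $e_t(x)$ shifts the mean of $tZ$ to $y$, so

$$f_t(x)=\mathbb E\big[e_t(x)F(tZ)\big].\tag{3}$$

Hence the norm of $f_t$ in $\mathcal H_{1/t^2}$ is at most $\|F(tZ)\|_{L^2}$. The mean of $F(tZ)$ has magnitude at most $\Xi t^2/2$, by the argument for eqn. 2 at $y=0$. Its variance is at most $t^2$ by the Gaussian Poincaré inequality, since it is a $t$-Lipschitz function of a standard Gaussian vector in the span of the $w_i$. Also, $K_\lambda-K_{\lambda'}$ is positive semidefinite for $\lambda\ge\lambda'$. Therefore

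$$\|f_t\|_{\mathcal H_\lambda}\le\Xi t^2/2+t\qquad\text{for all }\lambda\ge1/t^2.\tag{4}$$

Taking $t^2=2\epsilon/\Xi$ proves the first choice.

For the second choice, fix an integer $k\ge2$ and set

$$a=\sqrt{20k},\qquad\tau=\frac1{50\,\Xi a}.$$

Let $\bar Z$ be $Z$ with each coordinate clipped to $[-a,a]$.

*Clipping costs little.* Let $0<t\le2\tau$. Then $\|t\bar Z\|_\infty\le1/(4\Xi)$, and both $t$ and $\Xi t$ are at most 1. Recenter $T$ at $t\bar Z$, and call the new leaf law $Q'$. Lemma 1(a) and $\log z\le z-1$ give

$$|T(tZ)-T(t\bar Z)|\le\tfrac1\Xi\,\mathbb E_{Q'}\big(e^{\Xi t|Z_\ell-\bar Z_\ell|}-1\big)\le\int_0^\infty e^{u}\,Q'\big(|Z_\ell|>a+u\big)\,du.$$

The law $Q'$ depends on $Z$, but lemma 1(c) compares it with the fixed law $Q$. By concavity of the cube root,

$$\mathbb E\,Q'\big(|Z_\ell|>a+u\big)\le3\big(2e^{-(a+u)^2/2}\big)^{1/3}\le4e^{-a^2/6}e^{-u^2/6}.$$

Since $e^{20/6}>25$, we obtain

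$$\mathbb E\,|T(tZ)-T(t\bar Z)|\le C\cdot25^{-k}.\tag{5}$$

*The clipped average is nearly a polynomial.* By lemma 1(b), $t\mapsto\mathbb E\,T(t\bar Z)$ is holomorphic and bounded by 2 on $|t|\le1/(\Xi a)$, and it vanishes at 0. Its Taylor polynomial of degree $k-1$ has error at most $3\cdot25^{-k}$ on $|t|\le2\tau$. Together with eqn. 5, this shows that for each $x$, the function $t\mapsto f_t(x)$ on $(0,2\tau]$ is within $C\cdot25^{-k}$ of a polynomial of degree less than $k$ whose value at 0 is $f(x)$.

*Extrapolation.* Let $t_j=\tau(1+j/k)$ for $0\le j<k$. Let $\alpha_j=\prod_{i\ne j}t_i/(t_i-t_j)$ be the Lagrange weights for evaluation at 0. They satisfy

$$\sum_j|\alpha_j|\le\sum_j\frac{(2k)^{k-1}}{j!\,(k-1-j)!}=\frac{(4k)^{k-1}}{(k-1)!}\le11^k.$$

So $h=\sum_j\alpha_jf_{t_j}$ satisfies $\sup|h-f|\le C(11/25)^k$. By eqn. 4, its norm in $\mathcal H_{1/\tau^2}$ is at most $11^k$, and $1/\tau^2=C\Xi^2k$. Taking $k=\lceil C\log(2/\epsilon)\rceil$ proves the second choice.

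For the learning statement, approximate within $\epsilon/2$ and learn the kernel ball, using $K_\lambda(x,x)\le e^\lambda$. ∎

## C Proof of theorem 2

### C.1 Upper bound

If $\sqrt L>1/\epsilon$, the bound follows from thm. 1. Otherwise put

$$\gamma=1/\sqrt L,\qquad r=\Xi\gamma\ge1,\qquad t^2=\gamma/\Xi,$$

so that $1/t^2=rL=\Xi\sqrt L$. Keep the notation of app. B, and let $\kappa$ clip each coordinate to $[-\gamma,\gamma]$. Define

$$\tilde f(x)=\mathbb E\,F\big(y+tZ-\kappa(tZ)\big).$$

By lemma 1(a) at $y$,

$$|\tilde f(x)-f(x)|\le\tfrac1\Xi\max_i\mathbb E\,e^{\Xi(t|Z_i|-\gamma)}\le\tfrac2\Xi e^{-r/2}\le\epsilon/4.$$

The change of measure in eqn. 3 gives

$$\tilde f(x)=f_t(x)+\mathbb E\big[e_t(x)\,T_{tZ}\big(\kappa(y-tZ)\big)\big],\tag{6}$$

where $T_{tZ}$ is the tree centered at $tZ$. By eqn. 4, the first term has Rademacher complexity at most $2e^{1/(2t^2)}/\sqrt m$.

For the second term, let $\mathcal G_j$ consist of $\Xi$ times the centered trees of depth at most $j$ whose leaves are functions

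$$x\mapsto\kappa\big(\langle w,\psi(x)\rangle-b\big),\qquad\|w\|\le1,\quad|b|\le2.$$

Larger $|b|$ gives no new leaves. These functions take values in $[-r,r]$, and in these units the MEX parameters lie in $[-1,1]$. For sample points $x_i$, positive weights $a_i$ and independent random signs $\sigma_i$, let

$$R_j=\mathbb E_\sigma\sup_{g\in\mathcal G_j}\sum_i\sigma_ia_ig(x_i).$$

Scalar contraction gives $R_0\le3\Xi\|a\|_2$.

Set $\Theta(u,\xi)=\int_0^ue^{\xi v}dv$ on $[-r,r]\times[-1,1]$. A gate $g=\mathrm{MEX}^\pi_\xi((g_c)_c)$ is characterized by

$$\Theta(g,\xi)=\sum_c\pi_c\,\Theta(g_c,\xi).$$

We have $e^{-r}\le\partial_u\Theta\le e^r$ and $|\partial_\xi\Theta|\le e^{2r}$. Thus $\Theta$ and its inverse in the first variable are both $e^{4r}$-Lipschitz jointly in their two arguments, and they extend to $\mathbb R^2$ with the same constant.

Maurer's inequality [15] states that if the $h_i:\mathbb R^2\to\mathbb R$ are $A$-Lipschitz, then for any family of sequences $(u_i,v_i)_i$,

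$$\mathbb E\sup\sum_i\sigma_ih_i(u_i,v_i)\le\sqrt2A\;\mathbb E\sup\sum_i(\sigma_iu_i+\sigma_i'v_i),$$

where the $\sigma'_i$ are further independent signs. The weights are absorbed by using $a_ih(\cdot/a_i)$ for $h_i$. Apply the inequality to the inverse of $\Theta$, drop the convex combination, and apply it again to $\Theta$. Each time, the variable $\xi$ contributes at most $\|a\|_2$. Hence

$$R_{j+1}\le e^{Cr}\big(R_j+\|a\|_2\big),\qquad\text{and so}\qquad R_L\le C\,\Xi e^{CrL}\|a\|_2.$$

In eqn. 6, move the supremum over networks inside the expectation over $Z$, and take $a_i=e_t(x_i)$. Since $\mathbb E\|a\|_2\le\sqrt m\,e^{1/(2t^2)}$, the SimNet class has Rademacher complexity at most

$$\epsilon/4+e^{C\Xi\sqrt L}/\sqrt m.$$

As $1/\epsilon\le\Xi$, the upper bound follows. ∎

### C.2 Lower bound

**Lemma 2.** *Suppose there are $M$ points on which a class realizes every sign pattern with values of magnitude in $[2\epsilon,1]$. Then $m(\epsilon)\ge\epsilon M$.*

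*Proof.* Use the uniform distribution on the points, and assign them independent random labels $\pm1$. Some member of the class has loss at most $1-2\epsilon$. On a point absent from the sample, every algorithm has expected loss at least 1. Its expected excess loss is therefore at least $2\epsilon-m/M$. ∎

Write

$$\mathrm{smax}(v)=\tfrac1\Xi\log\sum_ie^{\Xi v_i},\qquad\mathrm{smin}(v)=-\mathrm{smax}(-v).$$

Both are MEX gates up to an additive constant. Given functions $s_{i,b}$ for $i\le D$ and $b\le K$, and constants $\theta_\omega$ for $\omega\in[K]^D$, define a **lookup tree** as follows. Set $V_\omega=\theta_\omega$, and for a string $v$ of length $i-1$ set

$$V_v=\mathrm{smax}_{b\le K}\ \mathrm{smin}\big(V_{vb},\,s_{i,b}\big).\tag{7}$$

The output is $V_\emptyset$, and the depth is $2D$. Choose

$$D=\min\big\{\lfloor L/2\rfloor,\lfloor(64\epsilon)^{-2}\rfloor\big\},\qquad\gamma=\frac1{2\sqrt D},\qquad K=\lfloor e^{\Xi\gamma/8}\rfloor.$$

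Then $\gamma\ge32\epsilon$, $\Xi\gamma\ge256\log\Xi$ and $D\le\Xi^2$.

There are $K$ unit vectors $v_1,\dots,v_K$ in dimension $C\log K$ with pairwise inner products at most $1/2$. For $\omega\in[K]^D$, let

$$x^\omega=(v_{\omega_1},\dots,v_{\omega_D})/\sqrt D.$$

These are unit vectors in dimension at most $C\Xi/\epsilon$. Let $s_{i,b}(x)$ be the inner product of $v_b$ with the $i$-th block of $x$, minus $3\gamma/2$. Then $s_{i,b}(x^\omega)=\gamma/2$ if $\omega_i=b$, and $s_{i,b}(x^\omega)\le-\gamma/2$ otherwise.

Give each $\theta_\omega$ the value $\pm\gamma/8$ according to the desired sign, and evaluate the tree at $x^\omega$. Consider a prefix $v$ of $\omega$ whose child along $\omega$ has value $V$ with $|V|\le\gamma/4$. Eqn. 7 gives

$$\frac{e^{\Xi V}}{1+e^{-\Xi\gamma/4}}\le e^{\Xi V_v}\le e^{\Xi V}+Ke^{-\Xi\gamma/2}\le e^{\Xi V}\big(1+Ke^{-\Xi\gamma/4}\big).$$

So each level changes the value by at most $e^{-\Xi\gamma/8}/\Xi$. The sum of these bounds over $D$ levels is at most $\gamma/16$, which also justifies the assumption $|V|\le\gamma/4$ inductively. The output thus has the desired sign and magnitude in $[\gamma/16,3\gamma/16]\subset[2\epsilon,1]$. By lemma 2,

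$$\log m(\epsilon)\ge D\log K-\log(1/\epsilon)\ge\frac{\Xi\sqrt D}{32}-\log\Xi\ge\frac{\Xi\sqrt D}{64}.$$

Finally, $\sqrt D\ge c\min\{\sqrt L,1/\epsilon\}$. ∎

## D Proof of theorem 3

Center the network at 0, multiply all node values by $\Xi$, and substitute $y_i=(2/\Xi)\,\mathrm{artanh}\,u_i$. The MEX parameters now lie in $[-1,1]$, and each leaf is $\pm2\,\mathrm{artanh}\,u_i$ or 0. By lemma 1(b), the root is a holomorphic function $G$ on the unit polydisc with $G(0)=0$ and $|\mathrm{Im}\,G|<\pi/2$. Write $G=\sum_{j\ge1}G_j$ in homogeneous parts, and let

$$P=\Xi^{-1}\sum_{j\le k}G_j.$$

*The error.* For $\|u\|_\infty=1$, the numbers $G_j(u)$ are the Taylor coefficients of $\zeta\mapsto G(\zeta u)$ on the unit disc. Computing them from the Fourier coefficients of the imaginary part gives $|G_j(u)|\le\pi$. Inputs $y\in[-1,1]^N$ correspond to $\|u\|_\infty\le\rho$, and summing the tail gives the stated error.

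*The coefficients.* We use a discrete, $l_q$-valued version of the expansions for quadratic backward stochastic equations [14, 19]. Let $\Lambda=\log N$ and $q=1+1/\Lambda$. Let $\|\cdot\|$ denote the entry-wise $l_q$ norm of a tensor, so that $\|A\otimes B\|=\|A\|\|B\|$. The uniform convexity of $l_q$ [2] gives

$$\|A+B\|^2\ge\|A\|^2+2\langle J(A),B\rangle+\Lambda^{-1}\|B\|^2,\tag{8}$$

where $J(A)$ is the gradient of $\frac12\|\cdot\|^2$ at $A$, and has dual norm $\|A\|$.

We represent the degree-$j$ part of each node $v$ by a tensor $Y_j(v)\in(\mathbb R^N)^{\otimes j}$, not necessarily symmetric. At a leaf, take the multiple of $e_i^{\otimes j}$ given by the power series, which has norm at most 2.

At an internal node with parameter $\xi$, choose a child $c$ with its transition probability. Let $D$ be the difference between the functions at $c$ and at $v$. The MEX identity reads $\mathbb E\,e^{\xi D}=1$, or $\mathbb E\,D=0$ when $\xi=0$. Writing $D_j=Y_j(c)-Y_j(v)$ and comparing degrees, we may define

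$$Y_j(v)=\mathbb E\,Y_j(c)+E_j(v),\qquad E_j(v)=\sum_{r\ge2}\frac{\xi^{r-1}}{r!}\sum_{j_1+\dots+j_r=j}\mathbb E\big[D_{j_1}\otimes\dots\otimes D_{j_r}\big].\tag{9}$$

All $j_i$ are positive, so $E_j$ involves only lower degrees, and the definition is inductive.

Run the random walk from a node down to a leaf. Let $A_j$ be the maximum, over starting nodes, of the expected sum of $\|E_j\|$ along the walk. Put $M_j=2+A_j$. Eqn. 9 gives $\|Y_j(v)\|\le M_j$ at every node. Since $\mathbb E\,D_j=-E_j(v)$, eqn. 8 gives

$$\Lambda^{-1}\mathbb E\|D_j\|^2\le\mathbb E\|Y_j(c)\|^2-\|Y_j(v)\|^2+2M_j\|E_j(v)\|.$$

Sum this along the walk. The squared norms telescope, so from any starting node,

$$\mathbb E\sum_{\text{steps}}\|D_j\|^2\le3\Lambda M_j^2.\tag{10}$$

This bound does not involve the length of the walk.

In each term of $E_j$, bound the first two factors by Cauchy–Schwarz and eqn. 10, and each remaining factor by $\|D_i\|\le2M_i$. Since $2^{r-2}/r!\le1/2$,

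$$M_j\le2+\frac{3\Lambda}2\sum_{r\ge2}\ \sum_{j_1+\dots+j_r=j}M_{j_1}\cdots M_{j_r}.$$

Let $z=1/(24\Lambda)$ and $S_n=\sum_{j\le n}M_jz^j$, with $S_0=0$. If $S_{n-1}\le4z$, then

$$S_n\le\frac{2z}{1-z}+\frac{3\Lambda}2\cdot\frac{S_{n-1}^2}{1-S_{n-1}}\le2.1z+1.2z\le4z.$$

By induction, $M_j\le(24\Lambda)^j$ for all $j$.

A tensor of order $j$ has $N^j$ entries, so its $l_1$ norm is at most $N^{j(1-1/q)}\le e^j$ times its $l_q$ norm. Collecting equal monomials does not increase the $l_1$ norm. Summing over $j\le k$ proves the theorem. ∎

## E Proof of theorem 4

**Upper bounds.** Up to an offset, the similarity in eqn. 1 is a convex combination of 0 and the functions $1-2|x_i-z_i|^p$, which take values in $[-1,1]$. Round each $z_i$ to a grid fine enough to change these functions by at most $\epsilon/8$. By lemma 1(a), each SimNet is then within $\epsilon/8$ of a $\Xi$-network applied to a fixed list of

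$$N\le C_p\,d\,\epsilon^{-\max\{1,1/p\}}$$

functions. Since $1/(1-\rho)$ and $1/\log(1/\rho)$ are both $\Theta(e^\Xi)$, thm. 3 gives a further error of at most $\epsilon/8$ for some $k\le k^+$.

There are at most $(N+1)^k$ monomials of degree at most $k$, each bounded by 1 on the inputs. The Rademacher complexity is therefore at most

$$\epsilon/4+(C\log N)^k\sqrt{2\log\big(2(N+1)^k\big)/m}.$$

As $\log(1/\epsilon)\le k_\epsilon$, this proves part 1.

Using the monomials, divided by $(N+1)^{k/2}$, as a feature map gives

$$B(\epsilon)^2\le(N+1)^k(C\log N)^{2k}.$$

This is the upper bound in part 3.

**Lower bound on the sample complexity.** Restrict inputs to $\{0,1\}^d$, where the functions $\chi_i(x)=2x_i-1$ are similarities up to an offset. Use the lookup tree of eqn. 7 with $K=2$, $s_{i,1}=\chi_i$ and $s_{i,2}=-\chi_i$, and with

$$D=\Big\lfloor\frac{\log\big(1/(4\Xi\epsilon)\big)}{2\log(1/\rho)}\Big\rfloor.$$

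The hypotheses give $1\le k^-/2\le D\le d$.

When $\theta=0$, every $V_v$ is zero, because

$$\frac{e^\Xi}{1+e^\Xi}+\frac1{1+e^\Xi}=1.$$

At that point, the derivative of $V_v$ is $(1+\rho)^2/4$ with respect to the child whose selector is positive, and $(1-\rho)^2/4$ with respect to the other child. So the Jacobian of the $2^D$ outputs with respect to $\theta$ is $W^{\otimes D}$, where

$$W=\frac14\begin{pmatrix}(1+\rho)^2&(1-\rho)^2\\(1-\rho)^2&(1+\rho)^2\end{pmatrix},\qquad\|W^{-1}\|_{\infty\to\infty}=\frac1\rho.$$

Regard $\theta$ as an input and center at $\theta=0$. By lemma 1(a) and Hoeffding's lemma, each output differs from its linearization by at most $\Xi\|\theta\|_\infty^2/2$. Given a sign pattern $\sigma$, choose

$$\theta=\frac{\rho^{2D}}\Xi\,(W^{\otimes D})^{-1}\sigma.$$

Then $\|\theta\|_\infty\le\rho^D/\Xi$, so the outputs are within $\rho^{2D}/(2\Xi)$ of $\rho^{2D}\sigma/\Xi$. They have the signs $\sigma$ and magnitudes in $[2\epsilon,1]$. Lemma 2 proves part 2.

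**Lower bound on the kernel norm.** Define

$$a\boxplus b=\mathrm{smax}\big(\mathrm{smin}(a,b),\,\mathrm{smin}(-a,-b)\big).$$

Then $e^{\Xi(a\boxplus b)}=(1+e^{\Xi(a+b)})/(e^{\Xi a}+e^{\Xi b})$, which is the tanh rule of parity-check decoding [9]:

$$\tanh\tfrac{\Xi(a\boxplus b)}2=\tanh\tfrac{\Xi a}2\,\tanh\tfrac{\Xi b}2.$$

Take $D=\lfloor\log(1/(\Xi\epsilon))/\log(1/\rho)\rfloor\ge k^-$. For every set $I$ of $D$ coordinates, iterating $\boxplus$ gives a SimNet that equals

$$\tfrac2\Xi\,\mathrm{artanh}(\rho^D)\,\chi_I,\qquad\chi_I=\prod_{i\in I}\chi_i,$$

on $\{0,1\}^d$. Its amplitude is at least $2\epsilon$.

We finish with the usual orthogonality argument (see [12]). Let $\Phi$ be a feature map with $\|\Phi(x)\|\le1$, and let $x$ be uniform on $\{0,1\}^d$. A function that approximates the SimNet for $I$ within $\epsilon$, up to a constant, has correlation at least $\epsilon$ with $\chi_I$. If its norm is at most $B$, then

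$$\big\|\mathbb E\,\chi_I(x)\Phi(x)\big\|\ge\epsilon/B.$$

By Bessel's inequality, the squares of these norms sum to at most 1 over all $I$. Hence

$$B(\epsilon)^2\ge\epsilon^2\binom dD,$$

which completes the proof of part 3. ∎
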